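# Extra Prediction Needs Extra History: Optimal Linear Convergence in Games with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra prediction, which extrapolates rewards beyond the next step, speeds up learning in bilinear games with delayed feedback. Its known guarantee is $\exp(-\Omega(t/(\kappa^6m^2\log m)))$ for delay $m$ and condition number $\kappa$, obtained with a predictor that reads one reward. This paper determines how fast any fixed linear predictor can be. If the predictor reads the latest $k$ observed rewards, the best worst-case rate is $e^{-\gamma t}$ with
$$\gamma=\Theta\left(\min\left\{\frac{m+k}{\kappa^2(m+1)^2},\ \frac1{\kappa(m+1)}\right\}\right).$$
For $m+1\ll k\ll\kappa(m+1)$ we also find the sharp constant. It is $1/8$ when the players share a predictor, and an optimal predictor must then look $k/2$ steps ahead. It is $1/2$ when their predictors may differ. Finally, adding one discounted sum of rewards to the known algorithm attains the order $1/(\kappa(m+1))$ with constant memory.

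## 1 Introduction

Optimistic learning adds a prediction of future rewards to the rewards accumulated so far (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015). When rewards arrive $m$ rounds late, the prediction must also cover the missing rounds. Fujimoto, Abe and Ariu (2025) handle this by giving the latest observed reward the weight $n+m$, where $n$ is the prediction length.

The same authors (2026) analyze the resulting algorithm, Weighted Optimistic Gradient Descent-Ascent (WOGDA), on
$$\max_{\mathbf x\in\mathbb R^d}\min_{\mathbf y\in\mathbb R^d}\mathbf x^{\mathrm T}B\mathbf y. \tag{bilinear game}$$
They prove linear convergence on the time scale $\kappa^6m^5$ for $n=1$ and $\kappa^6m^2\log m$ for $n=m/2+1$. Their explanation is an implicit method, the Extra Proximal Point (EPP). With step size $\eta$ and smallest singular value $\lambda_{\min}$, it contracts by about $(n-\frac12)\eta^2\lambda_{\min}^2$ per round.

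This formula invites us to predict ever farther ahead. WOGDA extrapolates from a single reward, however, and a predictor that reads more rewards might support a larger $n$ or a larger $\eta$. How far can extra prediction be pushed if the predictor is chosen optimally? We give three answers.

- **We determine the optimal rate for every window length.** With $k$ rewards, the optimal time scale is $\Theta(\kappa(m+1)+\kappa^2(m+1)^2/(m+k))$. The lower bound covers all real coefficients, which may differ between the players.
- **We find the sharp constants and the optimal prediction length.** For long windows below saturation, an optimal shared predictor looks half as far ahead as it looks back. Unshared predictors are asymptotically four times faster.
- **We reach the saturated order with constant memory.** One additional vector gives the time scale $O(\kappa(m+1))$. Only an upper bound on the delay is needed.

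To our knowledge, the dependence on $k$ and the sharp constants are new even for $m=0$.

**Lower bounds and acceleration:** Without delay, first-order methods need $\Omega(\kappa)$ rounds per constant factor of accuracy (Ibrahim et al., 2020), and optimism with averaging and restarts attains this order (Li et al., 2023). A fixed number of extrapolation steps cannot improve on $\kappa^2$ (Azizian et al., 2020). Delay multiplies the optimal complexity by the order of $m+1$ for quadratic minimization (Arjevani et al., 2020) and monotone variational inequalities (Censor & Shehu, 2026). Esposito et al. (2026) obtain optimal regret in games with delays. The saturated order $\kappa(m+1)$ is therefore expected, and an accelerated method attains it by waiting for each reward. These results do not say what a predictor with a given window can achieve.

**Predictors with history:** Windowed and discounted predictors appear in regret analyses (Syrgkanis et al., 2015; Abbadi et al., 2026). Savcı (2026) studies the related device of anchoring to a running average. Closest to our class, Anagnostides and Penna (2020) reduce the convergence of multi-step methods in bilinear games to the stability of a polynomial, without optimizing over the class. Shugart and Altschuler (2025) show that treating the two players differently can improve optimal rates, using step-size schedules.

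**Analysis based on omitted values:** Our first step is the gain-margin argument of Tannenbaum (1980), which Wu et al. (2024) apply to optimization algorithms. Extremal polynomials and Fejér kernels also govern delayed feedback control with finite history (Dmitrishin & Khamitova, 2013; Dmitrishin et al., 2014). The idea of factoring out sign changes, used in Appendix B, comes from that literature. Our problem couples a degree bound, a zero of high order caused by the delay, and a pole caused by accumulating rewards.

## 2 Unconstrained Bilinear Game

At times $t=0,1,\dots$, players X and Y choose $\mathbf x_t,\mathbf y_t\in\mathbb R^d$. Their rewards are $\mathbf u_t=B\mathbf y_t$ and $\mathbf v_t=-B^{\mathrm T}\mathbf x_t$.

### 2.1 Delayed Feedback

The delay is an integer $m\ge0$. A strategy at time $t+1$ may use only that player's rewards up to time $t-m$. Rewards with negative indices are zero.

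### 2.2 Notation and Assumption

Let $\mathbf z_t=(\mathbf x_t,\mathbf y_t)$ and $\mathbf w_t=(\mathbf u_t,\mathbf v_t)$. Then $\mathbf w_t=A\mathbf z_t$ for a skew-symmetric matrix $A$. Throughout, we write $M=m+1$.

**Assumption 2.1 (Normalized Game).** The matrix $B$ is square and its singular values lie in $[1/\kappa,1]$, where $\kappa\ge2$.

A general largest singular value $\lambda_{\max}$ is handled by dividing all coefficients by $\lambda_{\max}$. The unique equilibrium is $\mathbf 0$. We measure an algorithm by its worst-case *exponent*
$$\gamma=\inf_{B,\,\mathbf z_0}\ \liminf_{t\to\infty}\left(-\frac1t\log\|\mathbf z_t\|\right).$$
An upper bound on $\gamma$ excludes every faster exponential guarantee, whatever its prefactor.

## 3 Algorithm

### 3.1 Window Rules

A *rule with window $k\ge1$* is
$$\begin{aligned}
\mathbf x_{t+1}&=\mathbf x_0+\eta^{\mathrm X}\sum_{s\le t-m}\mathbf u_s+\sum_{j=0}^{k-1}c^{\mathrm X}_j\,\mathbf u_{t-m-j},\\
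\mathbf y_{t+1}&=\mathbf y_0+\eta^{\mathrm Y}\sum_{s\le t-m}\mathbf v_s+\sum_{j=0}^{k-1}c^{\mathrm Y}_j\,\mathbf v_{t-m-j}.
\end{aligned}$$
The first sum is the observed cumulative reward, and the second is the predictor. The coefficients are arbitrary real numbers. They may depend on $(m,k,\kappa)$ but not on $B$ or $t$.

A rule is *shared* if both players use the same $\eta$ and $c_j$. Its *prediction length* $n$ is then defined, for $\eta\ne0$, by $\sum_jc_j=(n+m)\eta$. We write $\gamma_{\mathrm{sh}}$ and $\gamma_{\mathrm{all}}$ for the suprema of $\gamma$ over shared rules and over all rules with window $k$. Both are nondecreasing in $k$.

**Connection to WOGDA:** WOGDA is the shared rule with $k=1$ and $c_0=(n+m)\eta$. Larger windows include moving averages and polynomial extrapolation of any order.

### 3.2 Discounted Rule

For $\tau\ge1$, set $\hat{\mathbf z}_t=\mathbf z_0$ and $\bar{\mathbf w}_t=\mathbf 0$ for $t<0$, and define
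$$\begin{cases}
\hat{\mathbf z}_t=\hat{\mathbf z}_{t-1}+\eta\mathbf w_t,\\
\bar{\mathbf w}_t=(1-1/\tau)\bar{\mathbf w}_{t-1}+\mathbf w_t,\\
\mathbf z_{t+1}=\hat{\mathbf z}_{t-m}+\eta\bar{\mathbf w}_{t-m}+6M\eta\,\mathbf w_{t-m}.
\end{cases}\tag{D-WOGDA}$$

**Interpretation:** The vector $\bar{\mathbf w}$ summarizes about $\tau$ past rewards, and the prediction length is $n=\tau+5m+6$. For $\tau=1$ this is WOGDA with $n=5m+7$.

## 4 Optimal Linear Convergence

This section states the three main theorems. Their proofs follow in §5 and the Appendix.

### 4.1 Convergence by Window Rules

**Theorem 4.1 (Tight Rate for Every Window).** There are absolute constants $c,C>0$ such that, for all $m\ge0$, $k\ge1$ and $\kappa\ge2$,
$$c\,\Gamma\le\gamma_{\mathrm{sh}}\le\gamma_{\mathrm{all}}\le C\,\Gamma,\qquad \Gamma=\min\left\{\frac{M+k}{\kappa^2M^2},\ \frac1{\kappa M}\right\}.$$

**Connection to prior research:** The case $k=1$ shows that retuning WOGDA improves the time scale $\kappa^6m^2\log m$ to $\kappa^2M$ and no further. This agrees with the linear dependence on $m$ that Fujimoto et al. (2026) observe numerically. No predictor with window $O(M)$ does better in order. Beyond that length, the exponent grows in proportion to $k$ until it saturates at $k\asymp\kappa M$.

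### 4.2 Sharp Constants

We next let $(m,k,\kappa)$ vary in the regime
$$k/M\to\infty,\qquad k/(\kappa M)\to0. \tag{R}$$
The delay may stay fixed or grow.

**Theorem 4.2 (Sharp Rates and Optimal Prediction Length).** In regime (R),
$$\gamma_{\mathrm{sh}}\sim\frac{k}{8\kappa^2M^2},\qquad \gamma_{\mathrm{all}}\sim\frac{k}{2\kappa^2M^2}.$$
Moreover, every sequence of shared rules with $\gamma\sim\gamma_{\mathrm{sh}}$ satisfies
$$|\eta|\sim\frac1{2M},\qquad n\sim\frac k2.$$

**Interpretation:** The delay fixes the optimal step size, and the window fixes the optimal prediction length. Substituting both into the EPP contraction $(n-\frac12)\eta^2/\kappa^2$ gives $\gamma_{\mathrm{sh}}$ asymptotically.

### 4.3 Convergence with Constant Memory

**Theorem 4.3 (Linear Convergence by Discounted Prediction).** Let $\eta=1/(40M)$ and $1\le\tau\le\kappa M$. Then D-WOGDA satisfies, for all $t\ge0$,
$$\|\mathbf z_t\|\le1600\kappa^2M\left(1+\frac{M+\tau}{3200\kappa^2M^2}\right)^{-t}\|\mathbf z_0\|.$$
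The same bound holds, with the same coefficients, if the actual delay is any fixed $m'\le m$.

With $\tau=\kappa M$, the exponent has the order $1/(\kappa M)$, which no window exceeds. The proof is in Appendix D and does not use the other results.

## 5 Proof of Theorems 4.1 and 4.2

In §5.1 we show that a convergent rule defines a function that omits a real interval. In §5.2 the delay bounds this function inside the unit disc. In §5.3 the window carries the bound outside the disc, which locates two slowly decaying modes. We determine the constants in §5.4 and combine the results in §5.5.

### 5.1 Characteristic Roots

Define $a(\zeta)=\eta^{\mathrm X}+(1-\zeta)\sum_jc_j^{\mathrm X}\zeta^j$, and define $b(\zeta)$ likewise for Y. Rules with window $k$ correspond exactly to pairs of real polynomials $a,b$ of degree at most $k$. A *root* of the rule is a zero of
$$\chi_\lambda(\zeta)=(1-\zeta)^2+\lambda^2\zeta^{2M}a(\zeta)b(\zeta)\quad\text{for some }\lambda\in[1/\kappa,1].$$

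**Lemma 5.1 (Exponent and Roots).** The exponent $\gamma$ is the minimum of $\log|\zeta|$ over all roots.

*Proof.* The singular value decomposition splits the dynamics into scalar games $B=\lambda$. In such a game,
$$\sum_{t\ge0}\mathbf z_t\zeta^t=\begin{pmatrix}1-\zeta&-\lambda\zeta^Ma\\ \lambda\zeta^Mb&1-\zeta\end{pmatrix}^{-1}\mathbf z_0.$$
The inverse matrix has determinant $1/\chi_\lambda$, so its poles are exactly the zeros of $\chi_\lambda$. The Cauchy–Hadamard formula gives the claim. ∎

The hard instance is thus a scalar game. It embeds in $\operatorname{diag}(1/\kappa,\lambda,1)$, whose condition number is exactly $\kappa$.

For upper bounds on $\gamma$ we may assume $\gamma>0$, and **we do so in Lemmas 5.2–5.5**. Then $a(1)b(1)\ne0$, and
$$G(\zeta)=\frac{\zeta^{2M}a(\zeta)b(\zeta)}{(1-\zeta)^2}\quad\text{omits }[-\kappa^2,-1]\text{ on }|\zeta|<e^\gamma. \tag{1}$$

### 5.2 Effect of the Delay

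**Lemma 5.2 (Delay Bound).** On $|\zeta|<e^\gamma$ there is a holomorphic function $p$ with
$$p^2=\frac{1+G}{1+G/\kappa^2},\qquad\operatorname{Re}p>0.$$
It satisfies $|p(\zeta)|\le1+1/(M\sigma)$ whenever $|\zeta|=e^{-\sigma}<1$. Moreover, $\gamma\le2/(\kappa M)$.

*Proof.* By (1), the fraction is holomorphic and omits $(-\infty,0]$. Let $p$ be its principal square root. Then $p=1+O(\zeta^{2M})$ at the origin and $p(1)=\kappa$. The Schwarz lemma gives
$$\left|\frac{p-1}{p+1}\right|\le(|\zeta|e^{-\gamma})^{2M}.$$
Hence $|p|\le\coth(M\sigma)\le1+1/(M\sigma)$. At $\zeta=1$ we obtain $2M\gamma\le\log\frac{\kappa+1}{\kappa-1}\le4/\kappa$. ∎

### 5.3 Effect of the Window

Put
$$N=M+k,\qquad\theta=\frac N{\kappa M},\qquad S(\zeta)=\zeta^{2M-1}a(\zeta)b(\zeta),\qquad H(\xi)=M^2S(e^{-\xi/N}).$$
The polynomial $S$ has degree at most $2N-1$, and
$$G(e^{-\xi/N})=\frac{N^2}{M^2}\cdot\frac{H(\xi)}{\big(2N\sinh\frac{\xi}{2N}\big)^2}. \tag{2}$$

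**Lemma 5.3 (Growth Bound).** If $\theta\le1/100$, then for all $\xi\in\mathbb C$,
$$|H(\xi)|\le45(|\xi|+2)^2e^{2|\operatorname{Re}\xi|}.$$

*Proof.* Let $r=e^{-1/N}$. On $|\zeta|=r$, Lemma 5.2 gives $|p|\le2N/M$, so
$$|G|=\frac{|p^2-1|}{|1-p^2/\kappa^2|}\le\frac{5N^2/M^2}{1-4\theta^2}\le\frac{6N^2}{M^2}.$$
Thus $M^2|S|\le6N^2|1-\zeta|^2/r$ on this circle. By the maximum principle, the same holds inside it. Since $N|1-e^{-\xi/N}|\le|\xi|$ there, the claim follows for $\operatorname{Re}\xi\ge1$.

On the circle we also have $|\zeta-r^2|=r|1-\zeta|$. The function $M^2S/(\zeta^{2N-3}(\zeta-r^2)^2)$ is holomorphic on $|\zeta|\ge r$, including at infinity. Its modulus is therefore at most $6N^2r^{-2N}\le45N^2$ there. For $\zeta=e^{-\xi/N}$ we have
$$N|\zeta-r^2|\le(|\xi|+2)\max\{1,|\zeta|\}.$$
Together with $\max\{1,|\zeta|\}^{2N}\le e^{2|\operatorname{Re}\xi|}$, this proves the claim for $\operatorname{Re}\xi\le1$. ∎

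**Lemma 5.4 (Slow Modes).** If $\theta\le1/100$, then $|H'(0)|\le3000$ and
$$\gamma\le\frac N{2\kappa^2M^2}\big(H'(0)+O(\theta^2)\big),$$
with an absolute implied constant.

*Proof.* Lemma 5.3 gives $|H|\le3000$ on $|\xi|=1$, which bounds $H'(0)$. Let $g(\xi)=G(e^{-\xi/N})/\kappa^2$. By (2), $|g|\le3100\theta^2<1/3$ on this circle. Inside it, $g$ has only a double pole at $0$, with residue $\theta^2H'(0)$.

By the argument principle, $1+g$ has exactly two zeros $\xi_1,\xi_2$ inside the circle, counted with multiplicity. Integration by parts gives
$$\xi_1+\xi_2=\frac1{2\pi i}\oint\frac{\xi g'}{1+g}\,d\xi=-\frac1{2\pi i}\oint\log(1+g)\,d\xi=-\theta^2H'(0)+O(\theta^4).$$
Both points $e^{-\xi_j/N}$ are roots for $\lambda=1/\kappa$. Hence $\gamma\le-\operatorname{Re}(\xi_1+\xi_2)/(2N)$. ∎

**Connection to EPP:** For a shared rule, $H=h^2$, where
$$h(\xi)=Me^{-(M-1/2)\xi/N}a(e^{-\xi/N}),\qquad h(0)=M\eta,\qquad h'(0)=\frac{M\eta(n-\frac12)}N. \tag{3}$$
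The leading term in Lemma 5.4 is then exactly the EPP contraction $(n-\frac12)\eta^2/\kappa^2$. Lemma 5.3 forces $\eta=O(1/M)$ and $n\eta=O(N/M)$. So when $\theta\le1/100$, a convergent rule with step size of order $1/M$ can predict only $O(m+k)$ steps ahead.

### 5.4 Evaluation of the Constants

In regime (R) we have $N\sim k$, $M/N\to0$ and $\theta\to0$.

**Lemma 5.5 (Extremal Slope).** In regime (R), $\limsup H'(0)\le1$. For shared rules, $\limsup H'(0)\le1/4$, and $H'(0)\to1/4$ implies $M|\eta|\to1/2$ and $n/N\to1/2$.

*Proof Sketch.* For shared rules, $h(\xi)/\xi$ has nonnegative real part in the limit, and its boundary measure has bounded mass. The step size and the predictor must split this mass, which gives $h(0)+2h'(0)\le1$. For general rules, we cancel the sign changes of $\operatorname{Im}S$ on the unit circle and bound the resulting nonnegative trigonometric polynomial. Full proofs are in Appendices A and B.

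**Lemma 5.6 (Attainment).** In regime (R),
$$\liminf\frac{\kappa^2M^2}k\gamma_{\mathrm{sh}}\ge\frac18,\qquad\liminf\frac{\kappa^2M^2}k\gamma_{\mathrm{all}}\ge\frac12.$$

*Proof Sketch.* We build a stable rule with window $o(k)$ and step size close to $1/M$. We then feed it each reward minus a fraction of a long moving average of the rewards. The full proof is in Appendix C.

### 5.5 Combination of the Bounds

*Proof of Theorem 4.2.* Lemmas 5.4 and 5.5 give the upper bounds, and Lemma 5.6 gives the lower bounds. If shared rules satisfy $\gamma\sim\gamma_{\mathrm{sh}}$, Lemmas 5.4 and 5.5 force $H'(0)\to1/4$. Lemma 5.5 then identifies $\eta$ and $n$. ∎

*Proof of Theorem 4.1.* Lemma 5.2 gives $\gamma_{\mathrm{all}}\le2/(\kappa M)$. If $\theta>1/100$, this is at most $200N/(\kappa M)^2$. Otherwise Lemma 5.4 gives $\gamma_{\mathrm{all}}=O(N/(\kappa M)^2)$. This proves the upper bound.

Theorem 4.3 with $\tau=1$ gives $\gamma_{\mathrm{sh}}\ge M/(6400\kappa^2M^2)$ for every $k\ge1$. By Lemma 5.6, there is an absolute $C_0\ge1$ such that
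$$\gamma_{\mathrm{sh}}\ge\frac{k}{9\kappa^2M^2}\quad\text{whenever }C_0M\le k\le\kappa M/C_0.$$
Indeed, counterexamples for $C_0=1,2,\dots$ would form a sequence in regime (R).

Let $k'=\min\{k,\lfloor\kappa M/C_0\rfloor\}$. Use the first bound if $k'<C_0M$, and otherwise use the second with window $k'$. In both cases $\gamma_{\mathrm{sh}}=\Omega((M+k')/(\kappa M)^2)$. Since $M+k'\ge\min\{N,\kappa M/C_0\}$, this is $\Omega(\Gamma)$. ∎

## 6 Discussion

**History and memory:** Fujimoto et al. (2026) contrast the constant memory of WOGDA with the $O(m)$ memory of parallel copies of an undelayed method. Our results separate storage from the age of the information used. A window rule must reach $\Omega(\kappa M)$ rounds into the past to attain the saturated order, while D-WOGDA compresses that past into one vector.

**Scope and open problems:** Theorems 4.1 and 4.2 concern asymptotic exponents of linear predictors with fixed coefficients and a finite window. They do not restrict momentum or discounting, which have infinite windows, nor restarts or step-size schedules. The constants in Theorems 4.1 and 4.3 are not optimized. We leave open the sharp constants outside regime (R), and the constrained setting.

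**Conclusion:** The gain from extra prediction is limited by the history that supports it. We determined this limit up to absolute constants for all delays, windows and condition numbers $\kappa\ge2$, and found its leading constant in regime (R).

## References

- Abbadi, O., Laraki, R., and Mertikopoulos, P. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- Anagnostides, I. and Penna, P. A robust framework for analyzing gradient-based dynamics in bilinear games. arXiv:2010.03211, 2020.
- Arjevani, Y., Shamir, O., and Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*, 2020.
- Azizian, W., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. A tight and unified analysis of gradient-based methods for a whole spectrum of games. In *AISTATS*, 2020.
- Boas, R. P. *Entire Functions*. Academic Press, 1954.
- Censor, Y. and Shehu, Y. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.
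- Dmitrishin, D. and Khamitova, A. Extremal trigonometric polynomials and the problem of optimal stabilization of chaos. arXiv:1303.6321, 2013.
- Dmitrishin, D., Khamitova, A., Korenovskyi, A., and Stokolos, A. Fejér and Suffridge polynomials in the delayed feedback control theory. arXiv:1408.0163, 2014.
- Esposito, E., Jacobsen, A., Qiu, H., Ryabchenko, A., and Zhang, M. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
- Fujimoto, Y., Abe, K., and Ariu, K. Learning from delayed feedback in games via extra prediction. In *NeurIPS*, 2025.
- Fujimoto, Y., Abe, K., and Ariu, K. Linear convergence in games with delayed feedback via extra prediction. arXiv:2602.17486, 2026.
- Ibrahim, A., Azizian, W., Gidel, G., and Mitliagkas, I. Linear lower bounds and conditioning of differentiable games. In *ICML*, 2020.
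- Li, C. J., Yuan, A., Gidel, G., Gu, Q., and Jordan, M. I. Nesterov meets optimism: Rate-optimal separable minimax optimization. In *ICML*, 2023.
- Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.
- Savcı, C. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.
- Shugart, H. and Altschuler, J. M. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
- Syrgkanis, V., Agarwal, A., Luo, H., and Schapire, R. E. Fast convergence of regularized learning in games. In *NeurIPS*, 2015.
- Tannenbaum, A. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32, 1980.
- Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

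# Appendix

## A Proof of Lemma 5.5 for Shared Rules

We use a classical factorization (Boas, 1954, §7.5). An entire function $T$ of exponential type at most $1$ that is nonnegative and integrable on $\mathbb R$ equals $|\varphi|^2$ on $\mathbb R$, for some entire $\varphi$ of type at most $1/2$. The Paley–Wiener theorem and the Cauchy–Schwarz inequality then give
$$T(0)\le\frac1{2\pi}\int_{\mathbb R}T(t)\,dt. \tag{A1}$$

Replacing $a$ by $-a$ changes neither $G$ nor $n$, so assume $\eta>0$. By Lemma 5.3 and Montel's theorem, every subsequence has a further subsequence along which the function $h$ in (3) converges locally uniformly. Its limit $h_\infty$ is entire, real on $\mathbb R$, and of exponential type at most $1$. If $h_\infty(0)=0$, then $H'(0)\to0$. Assume therefore that $h_\infty(0)>0$.

On $\operatorname{Re}\xi>0$, let $\tilde p(\xi)=(M/N)\,p(e^{-\xi/N})$. By Lemma 5.2,
$$\operatorname{Re}\tilde p>0,\qquad|\tilde p(\xi)|\le\frac MN+\frac1{\operatorname{Re}\xi}.$$
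Pass to a subsequence with $\tilde p\to p_\infty$. By (2), $(M/N)^2G\to(h_\infty/\xi)^2$ and $G/\kappa^2\to0$. Hence $p_\infty=\pm h_\infty/\xi$, with one sign on the whole half-plane. The sign is $+$, because $\operatorname{Re}p_\infty\ge0$ and $h_\infty(0)>0$.

The boundary values of $\operatorname{Re}p_\infty$ away from the origin are
$$T(t)=\frac{h_\infty(it)-h_\infty(-it)}{2it}\ge0.$$
This function is entire of type at most $1$, and $T(0)=h_\infty'(0)$. The Poisson representation of the nonnegative harmonic function $\operatorname{Re}p_\infty$ gives, for real $\sigma>0$,
$$1\ge\sigma p_\infty(\sigma)\ge h_\infty(0)+\frac1\pi\int_{\mathbb R}\frac{\sigma^2T(t)}{\sigma^2+t^2}\,dt.$$
Letting $\sigma\to\infty$ shows that $T$ is integrable. By (A1), $h_\infty(0)+2h_\infty'(0)\le1$. Therefore
$$\lim H'(0)=2h_\infty(0)h_\infty'(0)\le h_\infty(0)\big(1-h_\infty(0)\big)\le\frac14.$$
Equality requires $h_\infty(0)=1/2$ and $h_\infty'(0)=1/4$. By (3), this means $M\eta\to1/2$ and $n/N\to1/2$. Since the initial subsequence was arbitrary, the claims follow. ∎

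## B Proof of Lemma 5.5 for All Rules

It suffices to treat rules with $H'(0)\ge1/2$. For $\omega\in[0,\pi]$, put $x=2-2\cos\omega$. Define a polynomial $F$ of degree at most $2N-2$ by
$$\operatorname{Im}S(e^{-i\omega})=F(x)\sin\omega.$$
Then $F(0)=-S'(1)=NH'(0)/M^2>0$.

**Step 1: An integral representation.** Define a signed measure on $[0,4]$ by
$$d\mu=S(1)\delta_0+\frac2\pi\Big(1-\frac x4\Big)F(x)\,d\omega,$$
and let $\Phi(y)=1+\int(x-y)^{-1}d\mu(x)$. We claim that
$$\Phi(y)=1+G(\zeta)\quad\text{for }y=2-\zeta-1/\zeta,\quad0<|\zeta|<1. \tag{A2}$$
By linearity, it suffices to check $\int(x-y)^{-1}d\mu=\zeta S/(1-\zeta)^2$ for $S=\zeta^j$ with $j\ge1$. In that case,
$$-2\Big(1-\frac x4\Big)F=1+2\sum_{l=1}^{j-1}\cos l\omega+\cos j\omega,\qquad\frac1\pi\int_0^\pi\frac{\cos l\omega}{x-y}\,d\omega=\frac{\zeta^{l+1}}{1-\zeta^2}.$$
The density thus contributes $-\zeta(1-\zeta^j)/(1-\zeta)^2$, and the atom contributes $\zeta/(1-\zeta)^2$. Their sum proves (A2).

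**Step 2: Positivity.** On $[0,1)$, the function $G$ is real, starts at $0$, and omits $-1$. Hence $1+G>0$ there, and letting $\zeta\to1$ gives $S(1)>0$.

Now let $\alpha=2-2\cos\omega\in(0,4)$ be a zero of $F$. The integral defining $\Phi(\alpha)$ converges. Letting $y\to\alpha$ vertically in (A2) gives $\Phi(\alpha)=1+G(e^{-i\omega})\in\mathbb R$.

By Lemma 5.3, $\operatorname{Im}H(it)=tH'(0)+O(t^3)>0$ for $0<t\le t_0$, with $t_0$ an absolute constant. Thus $N\omega>t_0$, and
$$|G(e^{-i\omega})|\le\frac{45(N\omega+2)^2}{(2M\sin(\omega/2))^2}=O\Big(\frac{N^2}{M^2}\Big)<\kappa^2$$
once $\theta$ is small. By (1), $G(e^{-i\omega})>-1$, so $\Phi(\alpha)>0$.

**Step 3: Removing the sign changes.** List the sign changes of $F$ in $(0,4)$ as $\alpha_1<\beta_1<\alpha_2<\cdots$. If their number is odd, let the last $\beta_j$ be $4$. Put
$$\Lambda(x)=\prod_j\frac{1-x/\beta_j}{1-x/\alpha_j}=\Lambda_\infty+\sum_j\frac{\rho_j}{\alpha_j-x}.$$
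The intervals $[\alpha_j,\beta_j]$ are disjoint, so $\Lambda_\infty>0$ and all $\rho_j>0$. Also $\Lambda(0)=1$, and $0<\Lambda(y)\le1$ for $y<0$. The product $\Lambda F$ is a polynomial that is nonnegative on $[0,4]$. Hence
$$T(\omega)=(1-x/4)\Lambda(x)F(x)$$
is a nonnegative even trigonometric polynomial of degree at most $2N-1$, with $T(0)=F(0)$.

Take $r\in(0,1)$ and $y=2-r-1/r<0$. Integrate the identity
$$\frac{\Lambda(x)-\Lambda(y)}{x-y}=\sum_j\frac{\rho_j}{(\alpha_j-x)(\alpha_j-y)}$$
against $\mu$. Using Step 2, we obtain
$$\int\frac{\Lambda(x)\,d\mu(x)}{x-y}=\Lambda(y)\Phi(y)-\Lambda_\infty-\sum_j\frac{\rho_j\Phi(\alpha_j)}{\alpha_j-y}\le1+G(r).$$
The atom contributes positively to the left side, and $x-y=|1-re^{i\omega}|^2/r$. Therefore
$$I:=\frac1{2\pi}\int_{-\pi}^\pi\frac{T(\omega)}{|1-re^{i\omega}|^2}\,d\omega\le\frac{1+G(r)}{2r}. \tag{A3}$$

**Step 4: Evaluation at $\omega=0$.** By the Fejér–Riesz theorem, $T(\omega)=|P(e^{i\omega})|^2$ for a polynomial $P$ of degree at most $2N-1$. The polynomials $\sqrt{1-r^2}$ and $\zeta^{j-1}(\zeta-r)$, for $1\le j\le2N-1$, are orthonormal for the weight in (A3). Expanding $P$ in this basis and applying Cauchy–Schwarz at $\zeta=1$ gives
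$$T(0)\le\big(1-r^2+(2N-1)(1-r)^2\big)I.$$
For $r=e^{-\sigma/N}$ with $\sigma>0$ fixed, this yields
$$H'(0)=\frac{M^2}NT(0)\le\frac{\sigma+\sigma^2}{r}\cdot\frac{M^2}{N^2}\big(1+G(r)\big).$$
Here $1+G=p^2(1+G/\kappa^2)$. We have $G(r)/\kappa^2\to0$ by (2) and Lemma 5.3, and $(M/N)|p(r)|\le M/N+1/\sigma$ by Lemma 5.2. Hence $\limsup H'(0)\le1+1/\sigma$. Letting $\sigma\to\infty$ completes the proof. ∎

## C Proof of Lemma 5.6

Fix $\varepsilon\in(0,1/10)$. Constants may depend on $\varepsilon$ but not on $(m,k,\kappa)$. Every $o(1)$ refers to regime (R) and is uniform in $\zeta$. Write $\zeta=e^{-s}$ with $s=\sigma+i\omega$ and $|\omega|\le\pi$, and put $\tilde s=Ms$.

**Step 1: A base rule.** Define
$$f=\frac{\zeta^M}{1+\varepsilon M(1-\zeta)},\qquad K_0=\frac{2f}{1-f^2},\qquad\eta_0=\frac1{(1+\varepsilon)M}.$$
Near $\tilde s=0$, uniformly in $M$,
$$-\log f=(1+\varepsilon)\tilde s-\tfrac12(\varepsilon^2+\varepsilon/M)\tilde s^2+O(\tilde s^3).$$
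Since $K_0=1/\sinh(-\log f)$, we can write $K_0=\eta_0e^{\psi_0(\tilde s)}/s$. The function $\psi_0$ is holomorphic and uniformly bounded on a fixed disc, and real on the real axis. It satisfies $\psi_0(0)=0$ and $\psi_0'(0)\ge\varepsilon^2/3$. Choose a constant $\rho\in(0,1/2)$ such that
$$|\psi_0|\le\varepsilon/2\quad\text{and}\quad\operatorname{Re}\psi_0'\ge\varepsilon^2/4\quad\text{for }|\tilde s|\le2\rho.$$

Call $\zeta$ *near* if $|\tilde s|\le\rho$, and *far* otherwise. Far points satisfy $M|1-\zeta|\ge\rho/2$. If also $|\zeta|\le e^{2c/M}$ with $c\le1/2$, then
$$|f|^2\le\frac{e^{4c}}{1-8\varepsilon c+\varepsilon^2\rho^2/4}.$$
Fix $c>0$ so small that the right side is below $1$. The map $f\mapsto4f^2/(1-f^2)^2$ omits $(-\infty,-1]$ on the unit disc. So at these far points, $K_0^2$ lies in a fixed compact subset of $\mathbb C\setminus(-\infty,-1]$.

**Step 2: Truncation.** By Step 1, $E=K_0-\eta_0\zeta^M/(1-\zeta)$ is holomorphic and bounded by a constant on $|\zeta|\le e^{2c/M}$. It is divisible by $\zeta^M$. Let $J=\lceil\sqrt{kM}\rceil$, and obtain $V$ from $E$ by multiplying the $j$-th Taylor coefficient by $\min\{1,(2-j/J)_+\}$.

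The polynomial $V$ is twice one Fejér mean of $E$ minus another, so $\sup|V|\le3\sup|E|$ on that disc. Moreover, $E-V$ is divisible by $\zeta^J$. The Schwarz lemma gives $E-V=O(e^{-cJ/M})=o(1)$ on $|\zeta|\le e^{c/M}$. Define
$$K=\frac{\eta_0\zeta^M}{1-\zeta}+V=\frac{\zeta^Ma_0(\zeta)}{1-\zeta}.$$
Then $a_0$ is a real polynomial of degree at most $2J=o(k)$ with $a_0(1)=\eta_0$, and $K=K_0+o(1)$ on $|\zeta|\le e^{c/M}$.

By Cauchy's estimate, at near points with $\operatorname{Re}\tilde s\ge-c/2$ we eventually have $K=\eta_0e^{\psi(\tilde s)}/s$ with $|\psi|\le\varepsilon$ and $\operatorname{Re}\psi'>0$. Since $\psi$ is real on the real axis,
$$\operatorname{Im}\psi\ge0\quad\text{for }\omega\ge0. \tag{A4}$$

**Step 3: Subtracting a moving average.** Let
$$U(s)=\frac12+\sum_{j=1}^{L-1}e^{-js}+\frac12e^{-Ls}=\frac{1-e^{-Ls}}2\coth\frac s2,\qquad\phi(s)=1-\frac\beta L\,U\Big(s+\frac\varepsilon L\Big).$$
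The function $\phi$ is a real polynomial of degree $L$ in $\zeta$. We make two choices.

- **Shared:** $(\nu,\beta,L)=(2,\ \tfrac12,\ k-2J)$ and $a=b=a_0\phi$.
- **Unshared:** $(\nu,\beta,L)=(1,\ 1-\varepsilon,\ 2k-4J-1)$ and $ab=a_0^2\phi$.

The second choice is possible because a real polynomial of degree at most $2k-1$ splits into two real factors of degree at most $k$. Both rules have window $k$, and $G=K^2\phi^\nu$.

For $\sigma>0$ and $0<\omega\le\pi$, the inequalities $|\sin L\omega|\le L\sin\omega$ and $L\sinh\sigma\le\sinh L\sigma$ give
$$-\operatorname{Im}U(s)=\frac{(1-e^{-L\sigma}\cos L\omega)\sin\omega-e^{-L\sigma}\sinh\sigma\sin L\omega}{2(\cosh\sigma-\cos\omega)}\ge\frac{(1-e^{-L\sigma})^2\sin\omega}{4(\cosh\sigma-\cos\omega)}.$$
Also $|U(s)|\le\min\{L,\,2/|1-e^{-s}|\}$ for $\sigma>0$. Consequently, on $\sigma\ge-\varepsilon/(2L)$ the function $\phi$ has the following properties.

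1. $|\phi-1|\le\beta$, and $\phi=1+O(M/L)$ at far points.
2. $\operatorname{Im}\phi\ge0$ for $\omega\ge0$. If $\sigma\le0$ and $0<\omega\le1$, then $\operatorname{Im}\phi\ge c'L\omega/(1+L^2\omega^2)$ for a constant $c'>0$.
3. $|\phi'|\le L$, $|\phi''|\le L^2$, and $\phi'(0)\ge e^{-\varepsilon}\beta L/2$, by termwise differentiation.

**Step 4: Locating the roots.** Let $\gamma_0=k/(\kappa M)^2$. Both $L\gamma_0$ and $\kappa M\gamma_0$ tend to $0$. Roots with $\log|\zeta|>\gamma_0$ already satisfy the desired bound, so consider a root with $\sigma\ge-\gamma_0$.

Since $a(1)b(1)\ne0$, we have $\zeta\ne1$ and $G(\zeta)\in[-\kappa^2,-1]$. By conjugation, assume $\omega\ge0$. The root is not far, because there $G=K_0^2+o(1)$ avoids $(-\infty,-1]$. It is therefore near, and
$$G=\eta_0^2e^{2\psi}\phi^\nu/s^2.$$
This is positive if $\omega=0$, so $0<\omega\le\rho$.

By (A4) and properties 1 and 2, the angle $\alpha=\operatorname{Im}\psi+\frac\nu2\arg\phi$ lies in $[0,\varepsilon+\pi/4]$. Since $G<0$ and $0<\arg s<\pi$, we must have $\arg s=\pi/2+\alpha$. Thus
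$$\log|\zeta|=-\sigma=\omega\tan\alpha\ge\frac{\nu\omega}2\cdot\frac{\operatorname{Im}\phi}{|\phi|}. \tag{A5}$$
In particular $-\gamma_0\le\sigma\le0$. Property 2 and (A5) give $L^2\omega^2/(1+L^2\omega^2)=O(L\gamma_0)=o(1)$. Hence $L|s|=o(1)$, and property 3 yields
$$\phi(s)=\phi(0)+o(1),\qquad\operatorname{Im}\phi(s)=(1+o(1))\,\omega\phi'(0).$$

The condition $|G|\le\kappa^2$ gives $|s|^2\ge e^{-2\varepsilon}\eta_0^2|\phi|^\nu/\kappa^2$. Thus $|s|=\Omega(1/(\kappa M))$, so $|\sigma|=o(|s|)$ and $\omega\sim|s|$. Substituting into (A5) and using $\phi(0)\ge1-\beta$, we obtain
$$\log|\zeta|\ge(1-o(1))\,\frac{\nu\beta(1-\beta)^{\nu-1}L}{4}\cdot\frac{e^{-3\varepsilon}}{(1+\varepsilon)^2\kappa^2M^2}.$$
The first fraction is asymptotic to $k/8$ for the shared rule and to $(1-\varepsilon)k/2$ for the unshared rule. Apply Lemma 5.1 and let $\varepsilon\to0$. ∎

## D Proof of Theorem 4.3

Let $M'=m'+1\le M$, and put
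$$\beta=1-\frac1\tau,\qquad\eta_\kappa=\frac\eta\kappa,\qquad\delta=\frac{(M+\tau)\eta_\kappa^2}2,\qquad q=1-\zeta,\qquad Y=1+\frac q{1-\beta\zeta}+6Mq.$$
The generating function of D-WOGDA is
$$\sum_{t\ge0}\mathbf z_t\zeta^t=(qI-\eta\zeta^{M'}YA)^{-1}\mathbf z_0.$$
The matrix $A$ is normal, with eigenvalues $i\lambda$ satisfying $1/\kappa\le|\lambda|\le1$. By Cauchy's estimate, it suffices to show that $D=q-i\lambda\eta\zeta^{M'}Y$ satisfies
$$|D|\ge M\eta_\kappa^2=\frac1{1600\kappa^2M}\quad\text{on }|\zeta|\le1+\delta. \tag{A6}$$

We have $M\eta_\kappa,\ \tau\eta_\kappa\le1/40$ and $M\delta,\ \tau\delta\le1/1600$. On the disc, therefore, $|\zeta|^j\le1.001$ for $0\le j\le M$, and $\operatorname{Re}(1-\beta\zeta)\ge0.999/\tau$. Since $q=(1-\beta\zeta)-\zeta/\tau$, it follows that $|q|\le2.01|1-\beta\zeta|$. Hence $|Y|\le3.01+6M|q|$.

**Case 1: $|q|\ge1/(10M)$.** Here $|Y|\le36.1M|q|$, so
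$$|D|\ge0.09|q|\ge0.009/M\ge M\eta_\kappa^2.$$

**Case 2: $|q|\le0.8\eta_\kappa$.** Here $M|q|$ and $\tau|q|$ are at most $0.02$. Thus $|Y|\ge0.859$ and $|\zeta|^{M'}\ge0.98$, so
$$|D|\ge(0.98\cdot0.859-0.8)\eta_\kappa\ge0.04\eta_\kappa\ge M\eta_\kappa^2.$$

**Case 3: $0.8\eta_\kappa<|q|<1/(10M)$.** Write
$$W:=\frac{\zeta^{M'}Y}q=\frac1q+\frac1{1-\beta\zeta}+6M-Y\sum_{j=0}^{M'-1}\zeta^j.$$
We have $|Y|\le3.61$, $\operatorname{Re}q\ge-\delta$ and $|1-\beta\zeta|\le1/\tau+|q|$. Therefore
$$\operatorname{Re}W\ge-\frac\delta{|q|^2}+\frac{0.999\tau}{(1+\tau|q|)^2}+2.38M.$$
The quantity $|q|^2\big(M+0.999\tau/(1+\tau|q|)^2\big)$ increases with $|q|$. At $|q|=0.8\eta_\kappa$ it is at least $0.6(M+\tau)\eta_\kappa^2\ge\delta$. Hence $\operatorname{Re}W\ge1.38M$, and
$$|D|=|q|\,|1-i\lambda\eta W|\ge|q|\,\eta_\kappa\operatorname{Re}W\ge0.8\cdot1.38\,M\eta_\kappa^2\ge M\eta_\kappa^2.$$

This proves (A6) and the theorem. ∎
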